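\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{Local Lyapunov Functions for Consensus: Switching without Dwell Time and Robust Converse Theorems for Diffusive Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
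We strengthen two consensus theorems of Thunberg and Hu for switched nonlinear systems, one based on a Lyapunov function of a single agent and one on a function of a pair of agents. Throughout, solutions stay in a compact set. First we prove both convergence theorems for measurable switching without dwell time, under integral connectivity. Then we consider agents with a common $C^2$ coupling whose linearization is the standard consensus protocol. For this class each Lyapunov condition, taken with a quadratic robustness margin, is necessary as well as sufficient for robust consensus of arbitrarily many agents on the corresponding topologies. The two conditions are equivalent to the robust absence of non-consensus equilibria on fixed strongly connected and quasi-strongly connected graphs, respectively. Under the pairwise condition, these agents reach consensus for all time-varying weights for which the linear protocol does so from every initial time, and they inherit its uniform exponential rates.
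\end{abstract}

\section{Introduction}

In a consensus problem, a group of agents must bring their states to a common value while each agent observes only a changing set of neighbors. Whether this happens depends both on the interaction law and on the connectivity of the network.

For the linear protocol, the role of connectivity has been studied in depth. Integral conditions \cite{Mor04} and cut-balance \cite{HT} guarantee consensus with no restriction on the speed of switching. For nonlinear agents in $\R^m$, the classical results ask each agent to move into the convex hull of its neighbors \cite{LFM,Mor05,SH}, and in continuous time they assume a dwell time between switches. Integral conditions are available for scalar nonlinear agents \cite{MA}. Decaying communication on rooted graphs has recently been treated for Hegselmann--Krause models \cite{CCP}, in which the agents again move towards their neighbors.

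Thunberg and Hu \cite{TH} removed the convexity assumption; see \cite{THG} for the journal version and \cite{TMBG} for an application to spheres. They use either a function $V$ of one agent or a function $W$ of two agents, and impose a decrease condition only on the agents or pairs at which the function is largest. With $V$, uniform strong connectivity makes the consensus set quasi-uniformly attractive. With $W$, uniform quasi-strong connectivity characterizes uniform asymptotic stability. Both theorems in \cite{TH} need a dwell time. They give no rate, and they do not say when $V$ or $W$ exists.

This work has three parts. In the first we keep the generality of \cite{TH} and remove the dwell time. The switching may be measurable, and links may fade in and out.

In the second part we prove converse theorems for the systems $\dot x_i=\sum_j a_{ij}(t)g(x_i,x_j)$, where $g$ is $C^2$ and $g(y,z)=z-y+O(|z-y|^2)$. We call such a coupling diffusive. The class contains the usual protocols on spheres and Hadamard manifolds, and involves no convexity or monotonicity. On a compact set, the following alternative holds. Either arbitrarily small second-order perturbations of $g$ create a non-consensus equilibrium on some fixed strongly connected graph, or a polynomial $V$ exists that tolerates all small perturbations of this kind. For quasi-strongly connected graphs the same alternative holds with a $C^1$ function $W$. Thus the criteria of \cite{TH} detect every diffusive coupling that gives consensus robustly for all numbers of agents.

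In the third part we show that, for a diffusive coupling, a robust $W$ makes uniform connectivity unnecessary. Consensus holds for all weights for which the linear protocol reaches consensus from every initial time. No weaker condition is possible if the compact set has an interior point, or is infinite and invariant. Uniform exponential rates carry over with no loss in the exponent.

Several of our tools have earlier sources. Limiting equations go back to Artstein \cite{Art}; see \cite{LTM} for switched systems. The idea that an agent cannot return to the maximal level in finite time is from \cite{TH}. Our inequality $\cL V\ge0$ is Hanson's invexity \cite{Han} with kernel $g$, and the consensus inequalities to which it leads are studied in \cite{PC}. Convex functions play a similar part for barycenters and martingales on manifolds \cite{EM,Ken}. Our construction of $V$ removes small caps one at a time, as in the dentability arguments of Banach space theory \cite{Lan}, and the resulting alternative is analogous to the empty-core criterion for strictly plurisubharmonic functions \cite{HL}. We know of no earlier converse to the theorems of \cite{TH}.

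\section{Preliminaries}

\subsection{Dynamics}\label{sec:dyn}

The agents form the set $\cV=\{1,\dots,n\}$, $n\ge2$, and the state is $x=(x_1,\dots,x_n)$ with $x_i\in\R^m$. We fix nonempty compact sets $X\subset\R^m$ and $\cD\subset X^n$. The norm $|\cdot|$ is Euclidean, $B(p,r)$ is an open ball, and $v_+=\max\{v,0\}$.

Let $\Theta$ be a compact metric space and let $f_1,\dots,f_N:\Theta\times\cD\to\R^{mn}$ be continuous. We call these functions modes. In mode $k$, agent $i$ has a neighbor set $\cN_i^k\ni i$, and its component of $f_k$ is a Lipschitz function of the states of these neighbors:
\begin{equation}\label{eq:lip}
|f_{k,i}(\theta,x)-f_{k,i}(\theta,x')|\le L\max_{j\in\cN_i^k}|x_j-x_j'|.
\end{equation}
Given measurable functions $u_k:\R\to[0,1]$, the general system is
\begin{equation}\label{eq:gen}
\dot x\in\sum_{k=1}^N u_k(t)\conv f_k(\Theta,x).
\end{equation}
A \emph{solution in $\cD$} is a locally absolutely continuous $x:[t_0,\infty)\to\cD$ that satisfies \eqref{eq:gen} almost everywhere. This covers $\dot x=f_{\sigma(t)}(\theta(t),x)$ for arbitrary measurable $\sigma$ and $\theta$. The weights of \eqref{eq:gen} are $a_{ij}(t)=\sum_{k:\,j\in\cN_i^k}u_k(t)$ for $i\ne j$.

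\begin{definition}
A $C^2$ map $g:\R^m\times\R^m\to\R^m$ is a \emph{diffusive coupling} if $g(y,y)=0$ and $\partial_zg(y,z)|_{z=y}=I$ for all $y$.
\end{definition}

For such a $g$ and locally integrable weights $a_{ij}\ge0$, we consider
\begin{equation}\label{eq:dif}
\dot x_i=\sum_{j\ne i} a_{ij}(t)g(x_i,x_j).
\end{equation}
An \emph{$\eps$-solution in $X$} is a locally absolutely continuous $x:[t_0,\infty)\to X^n$ such that, almost everywhere,
\[
\Big|\dot x_i-\sum_{j\neq i} a_{ij}g(x_i,x_j)\Big|\le\eps\sum_{j\neq i} a_{ij}|x_j-x_i|^2\qquad\text{for all }i.
\]
Quadratic errors are the natural ones here, since any two diffusive couplings differ by $O(|z-y|^2)$. An \emph{$\eps$-equilibrium} is a constant $\eps$-solution for constant weights. Its graph has an edge from $j$ to $i$ when $a_{ij}>0$.

\subsection{Connectivity}

For $S\subset\cV$, the weight entering $S$ is $a_S=\sum_{i\in S,\,j\notin S}a_{ij}$.

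\begin{definition}
The weights are \emph{integrally strongly connected} if there are $T,\mu>0$ such that $\int_t^{t+T}a_S\ge\mu$ for all $t$ and all nonempty $S\ne\cV$. They are \emph{integrally quasi-strongly connected} if there are $T,\mu>0$ such that $\int_t^{t+T}(a_S+a_{S'})\ge\mu$ for all $t$ and all disjoint nonempty $S,S'$.
\end{definition}

The first property implies the second. For constant weights they mean that the graph is strongly connected or quasi-strongly connected, respectively. Indeed, a graph is quasi-strongly connected (has a root) exactly when it has only one \emph{source component}, that is, one strongly connected component that no edge enters.

Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of the linear protocol $\dot v_i=\sum_ja_{ij}(t)(v_j-v_i)$. It is nonnegative with unit row sums. We write $(\Phi x)_i=\sum_j\Phi_{ij}x_j$ and
\[
d(x)=\max_{i,j}|x_i-x_j|,\qquad
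\tau(t,s)=\max_{S\subset\cV}\ \max_{i,l}\ \sum_{j\in S}\big(\Phi_{ij}(t,s)-\Phi_{lj}(t,s)\big).
\]
This is the usual coefficient of ergodicity \cite{Sen}. It is submultiplicative over consecutive intervals, and $d(\Phi(t,s)x)\le\tau(t,s)d(x)$.

\begin{definition}
The weights are \emph{ergodic} if $\tau(t,s)\to0$ as $t\to\infty$ for every $s$. Equivalently, the linear protocol reaches consensus from every initial time and state.
\end{definition}

\subsection{Special functions and operators}

Let $U$ stand for a $C^1$ function $V:\R^m\to\R$ or $W:\R^m\times\R^m\to\R$. We always require that $W$ is nonnegative on $X\times X$ and vanishes there exactly on the diagonal. A \emph{tuple} $I$ is an agent $i$ in the first case and a pair $(i,j)$ in the second, and $U_I(x)$ is $V(x_i)$ or $W(x_i,x_j)$. Put $F_U(x)=\max_IU_I(x)$, and call $I$ \emph{maximal} at $x$ if it attains this maximum.

\begin{assumption}\label{ass}
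For every $x\in\cD$, every tuple $I$ that is maximal at $x$ and every mode $k$, one of the following holds.
\begin{enumerate}
\item[(1)] $\nabla U_I(x)^Tf_k(\theta,x)<0$ for all $\theta$.
\item[(2)] For each agent $i$ in $I$, we have $f_{k,i}(\theta,x)=0$ for all $\theta$, and $x_j=x_i$ for all $j\in\cN_i^k$.
\end{enumerate}
\end{assumption}

This is the decrease condition of \cite{TH} in pointwise form. For a diffusive coupling we use the following version with a margin.

\begin{definition}\label{def:rob}
A vector $\nu$ \emph{$\eps$-exposes} a point $y$ of a finite set $Y\subset X$ if
\[
\nu^Tg(y,z)<-\eps|\nu||z-y|^2\qquad\text{for all }z\in Y\setminus\{y\}.
\]
The function $V$ is \emph{robust} if there is $\eps>0$ such that $\nabla V(y)$ $\eps$-exposes $y$ whenever $y$ maximizes $V$ on a finite set $Y\subset X$. The function $W$ is \emph{robust} if there is $\eps>0$ such that $\nabla_1W(p,q)$ $\eps$-exposes $p$ and $\nabla_2W(p,q)$ $\eps$-exposes $q$ whenever $(p,q)$ maximizes $W$ on $Y\times Y$ for a finite set $Y\subset X$.
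\end{definition}

\begin{remark}\label{rem:embed}
If the weights are bounded by $\bar a$, then the $\eps$-solutions solve a system \eqref{eq:gen} with $\cD=X^n$ and $\Theta$ the closed unit ball. Take one mode for each pair $i\ne j$, with $u_{(i,j)}=a_{ij}/\bar a$. In this mode agent $i$ has neighbors $\{i,j\}$ and velocity $\bar a(g(x_i,x_j)+\eps|x_j-x_i|^2\theta)$, while every other agent is at rest and is its own only neighbor. Definition~\ref{def:rob} says that Assumption~\ref{ass} holds for this system, with one $\eps$ for all $n$.
\end{remark}

For a $C^1$ function $\varphi$ on $\R^m$, define
\[
\cL\varphi(y,z)=\varphi(z)-\varphi(y)-\nabla\varphi(y)^Tg(y,z).
\]
We write $\cL\varphi\succeq c$ on a set $K$ if $\cL\varphi(y,z)\ge c|z-y|^2$ for all $y,z\in K$.

\subsection{Stability}

The consensus set is $\cA=\{x:d(x)=0\}$. The seminorm $d$ is equivalent to the distance from $\cA$, and along a solution we write $d(t)=d(x(t))$. A solution \emph{reaches consensus} if $d(t)\to0$.

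\begin{definition}
The set $\cA$ is \emph{globally uniformly asymptotically stable relative to $\cD$} if for each $\eta>0$ there are $\delta,T_\eta>0$ with the following properties. Every solution in $\cD$ satisfies $d(t)\le\eta$ for $t\ge t_0+T_\eta$. If $d(t_0)\le\delta$, it satisfies $d(t)\le\eta$ for all $t\ge t_0$.
\end{definition}

\section{Main results}

We begin with the general system \eqref{eq:gen}.

\begin{theorem}\label{thm:V}
Suppose that $V$ satisfies Assumption~\ref{ass} and that the weights are integrally strongly connected. Then every solution in $\cD$ reaches consensus. For each $\eta>0$, the measure of $\{t\ge t_0:d(t)\ge\eta\}$ has a bound that is the same for all solutions, all $t_0$ and all signals with the given constants $T,\mu$.
\end{theorem}

\begin{theorem}\label{thm:W}
Suppose that $W$ satisfies Assumption~\ref{ass}. If the weights are integrally quasi-strongly connected, then $\cA$ is globally uniformly asymptotically stable relative to $\cD$.

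The converse holds if there are points $p\ne q$ such that a solution in $\cD$ starts from every state in $\{p,q\}^n$ at every time, and such that at these states $f_{k,i}$ vanishes whenever $x_j=x_i$ for all $j\in\cN_i^k$.
\end{theorem}

\begin{remark}
To recover Theorems 21 and 22 of \cite{TH}, let $\cD$ be their invariant set $\cD^*(\infty)$, let $u_k$ be the indicator of $\{\sigma=k\}$, and let $\theta\in[0,\tau_U]$ be the time since the last switch. Their Assumptions 18(2,3) and 19(1--3) are imposed for all initial states and switching signals, so they give Assumption~\ref{ass}. With a dwell time $\tau_D$, connectivity of the union graphs over windows of length $T^\sigma$ gives integral connectivity with $T=T^\sigma+2\tau_D$ and $\mu=\tau_D$. Their quasi-uniform attractiveness bounds the time of the first visit to a neighborhood of $\cA$, whereas Theorem~\ref{thm:V} bounds the total time spent outside it. The extra hypothesis in our converse states what their necessity argument uses, namely two-valued initial states and their condition 19(4).
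\end{remark}

The next three theorems concern a diffusive coupling $g$ on an arbitrary compact set $X$.

\begin{theorem}\label{thm:cV}
For a diffusive coupling, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\eps>0$ such that, for all $n$, every $\eps$-equilibrium in $X$ with a strongly connected graph belongs to $\cA$.
\item[(b)] There is a robust $V$.
\item[(c)] There is a $C^2$ function $V$ with $\cL V\succeq1$ on $X$.
\item[(d)] There is $\eps>0$ with the following property. For all $n$ and all bounded, integrally strongly connected weights there are $\Gamma,\lambda>0$ such that every $\eps$-solution in $X$ satisfies, for some $x_\infty\in X$,
\begin{equation}\label{eq:exp}
|x_i(t)-x_\infty|\le\Gamma e^{-\lambda(t-t_0)}d(t_0)\qquad\text{for all }i\text{ and }t\ge t_0.
\end{equation}
\end{enumerate}
The function in (b) and (c) can be taken to be a polynomial.
\end{theorem}

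\begin{theorem}\label{thm:cW}
For a diffusive coupling, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\eps>0$ such that, for all $n$, every $\eps$-equilibrium in $X$ with a quasi-strongly connected graph belongs to $\cA$.
\item[(b)] There is a robust $W$.
\item[(c)] For every $p\in X$ there is a $C^2$ function $V_p$ with $\nabla V_p(p)=0$ and $\cL V_p\succeq1$ on $X$.
\item[(d)] There is $\eps>0$ such that, for all $n$ and all ergodic weights, every $\eps$-solution in $X$ converges to a point of $\cA$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
Suppose that a diffusive coupling satisfies the conditions of Theorem~\ref{thm:cW}.
\begin{enumerate}
\item[(1)] There is $\eps>0$, depending only on $g$ and $X$, with the following property. If
\begin{equation}\label{eq:lin}
\tau(t,s)\le Me^{-\lambda(t-s)}\qquad\text{for all }t\ge s,
\end{equation}
where $\lambda>0$, then every $\eps$-solution in $X$ satisfies \eqref{eq:exp} with the same $\lambda$. The constant $\Gamma$ depends only on $g$, $X$ and $M$.
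\item[(2)] Suppose that $X$ has an interior point, or that $X$ is infinite and $X^n$ is forward invariant for \eqref{eq:dif}. Then all solutions of \eqref{eq:dif} in $X$, from all initial times, reach consensus if and only if the weights are ergodic.
\end{enumerate}
\end{theorem}

\begin{remark}
When (a) fails in either theorem, the proof produces, for each $\eps>0$, an $\eps$-equilibrium whose agents have distinct positions. It is an exact equilibrium for a diffusive coupling $g(y,z)+\eps|z-y|^2\theta(y)$, where $\theta$ is a smooth interpolating function with $|\theta|\le1$. So (a) says that no nearby diffusive coupling has a non-consensus equilibrium on such a graph. We do not claim a converse for a fixed $n$ or with zero margin.
\end{remark}

In \cite{TH} the two criteria are presented as complementary. In the present setting one implies the other, since (a) of Theorem~\ref{thm:cW} implies (a) of Theorem~\ref{thm:cV}.

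\begin{corollary}
If a diffusive coupling has a robust $W$ on $X$, then it has a robust polynomial $V$ on $X$.
\end{corollary}

\section{Examples and interpretations}

\subsection{The two criteria differ}

Let $m=1$ and $g(y,z)=(z-y)-(z-y)^2$. The function $V(y)=y$ has $\cL V(y,z)=(z-y)^2$, so Theorem~\ref{thm:cV} applies on every $X=[0,\ell]$. If $\ell<1$, then $g(y,z)\ge(1-\ell)(z-y)^2$ for $z\ge y$ and $g(y,z)\le-(z-y)^2$ for $z\le y$. Hence $W(p,q)=(p-q)^2$ is robust. If $\ell\ge1$, a follower at $0$ and a leader at $1$ form an equilibrium, so no robust $W$ exists.

\subsection{Consensus on manifolds}

The diffusive coupling $g(y,z)=z-y+\frac12|z-y|^2y$ equals the standard protocol $z-(y^Tz)y$ on the unit sphere. Let $X=\{y:|y|=1,\ e^Ty\ge h\}$, where $m\ge2$, $|e|=1$ and $0<h<1$. The set $X^n$ is invariant, because $g$ is tangent to the sphere and $\min_ie^Tx_i$ does not decrease. The gnomonic projection $\gamma(y)=y/(e^Ty)$ satisfies
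\[
D\gamma(y)g(y,z)=\frac{e^Tz}{e^Ty}\big(\gamma(z)-\gamma(y)\big),\qquad|\gamma(z)-\gamma(y)|\ge|z-y|
\]
on $X$. Let $W(p,q)=|\gamma(p)-\gamma(q)|^2$ near $X\times X$. If $W(z,q)\le W(p,q)$, expanding the squares gives $\nabla_1W(p,q)^Tg(p,z)\le-h|z-p|^2$. So $W$ is robust.

Consensus on $X$ is proved in \cite{TMBG}, for a wider family of gains, under uniform quasi-strong connectivity and a dwell time. For the standard protocol, Theorem~\ref{thm:rate} shows that it holds exactly for the ergodic weights. By \cite{HT} these include all weights such that $a_S\le c\,a_{\cV\setminus S}$ for a constant $c$ and all $S$, and such that the edges with $\int_0^\infty a_{ij}=\infty$ form a weakly connected graph.

On a Hadamard manifold, written in global coordinates, $g(y,z)=\exp_y^{-1}z$ is diffusive. The function $V_p=\operatorname{dist}(\cdot,p)^2$ satisfies $\cL V_p(y,z)\ge\operatorname{dist}(y,z)^2$ by its strong geodesic convexity. After scaling, condition (c) of Theorem~\ref{thm:cW} holds on every compact set.

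\subsection{Couplings that are not diffusive}

Without the condition on the linearization, equilibria do not decide consensus. Identify $\R^2$ with $\mathbb C$, let $X$ be the closed unit disc, and let $g(y,z)=e^{-\mathrm i\pi/3}(z-y)$, as in cyclic pursuit \cite{PF}. The $\eps$-equilibria are those of the linear protocol, so (a) holds in Theorems~\ref{thm:cV} and~\ref{thm:cW}. Yet on the directed triangle $\dot x_j=g(x_j,x_{j+1})$ there is the periodic solution $x_j(t)=e^{\mathrm i(\sqrt3t+2\pi j/3)}$.

Stability can also be lost. The axis-angle protocol on $SO(3)$ in \cite[Section 4.5]{TH} has $g(y,z)=L_y(z-y)$ for $|y|<\pi$. The matrix $L_y$ fixes $y$ and acts on $y^\perp$ as a positive multiple of the rotation by $|y|/2$. Theorem~\ref{thm:V} applies with $V(y)=|y|^2$ on every closed ball about the origin of radius less than $\pi$. On the directed triangle, the linearization at $(p,p,p)$ has an eigenvalue with argument $5\pi/6-|p|/2$. Its real part is positive when $2\pi/3<|p|<\pi$. The unstable manifold then contains a nonconstant solution that tends to $(p,p,p)$ as $t\to-\infty$. Its agents stay in the ball of radius $|p|$, and it lies outside $\cA$, which consists of equilibria. Thus stability of $\cA$ cannot be added to the conclusion of Theorem~\ref{thm:V}.

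\section{Proofs}

We first treat the general system. We then prove the lemmas needed for diffusive couplings, and finally combine them.

\subsection{Switching without dwell time}

\begin{lemma}\label{lem:drop}
Let Assumption~\ref{ass} hold, with integrally strongly connected weights if $U=V$ and integrally quasi-strongly connected weights if $U=W$. Then $F_U$ is nonincreasing along solutions in $\cD$. For each $\eta>0$ there is $\delta>0$, depending on the signals only through $T$ and $\mu$, such that
\[
d(t)\ge\eta\quad\Longrightarrow\quad F_U(x(t+nT))\le F_U(x(t))-\delta.
\]
\end{lemma}

\begin{proof}
The function $F_U(x(t))$ is Lipschitz. At almost every $t$ its derivative equals that of $U_I(x(t))$ for a maximal $I$, which is nonpositive by Assumption~\ref{ass}.

\textbf{Part 1: a limiting solution.} Suppose that no $\delta$ exists. After shifting time, we have solutions on $[0,nT]$ with $d(0)\ge\eta$ along which the decrease of $F_U$ tends to zero. Pass to a subsequence in which the solutions converge uniformly and the signals converge weak-$*$ in $L^\infty$. Denote the limits by $x$ and $u_k$. The connectivity inequalities pass to the limit. So do the inequalities
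\[
\xi^T(x(t)-x(s))\le\int_s^t\sum_ku_k(t')\max_\theta\xi^Tf_k(\theta,x(t'))\,dt'.
\]
Differentiating them for a countable dense set of $\xi$ shows that $x$ solves \eqref{eq:gen}. Moreover $d(0)\ge\eta$, and $F_U(x(t))$ is constant.

Choose a maximal tuple at time $nT$, and let $p_l$ be the positions of its entries at that time. Here $l=1$ if $U=V$. If $U=W$, then $l\in\{1,2\}$, and $p_1\ne p_2$ because $F_W(x(0))>0$. Put $S_l(t)=\{i:x_i(t)=p_l\}$.

\textbf{Part 2: the agents at $p_l$ were already there.} Let $t_1>0$ be a time at which every $S_l(t_1)$ is nonempty. We claim that on some interval $[t_1-h,t_1]$ the agents of each $S_l(t_1)$ stay at $p_l$, and the weight entering $S_l(t_1)$ vanishes almost everywhere.

Put $x^*=x(t_1)$. Let $\Sigma$ be the sum of the functions $U_I$ over all tuples whose $l$th entry lies in $S_l(t_1)$ for each $l$. All these tuples are maximal at $x^*$. Call a mode \emph{active} if alternative (1) of Assumption~\ref{ass} holds at $x^*$ for at least one of them. By compactness of $\Theta$ there is $c>0$ such that $\nabla\Sigma^Tf_k\le-c$ near $x^*$, for all $\theta$ and all active $k$. In an inactive mode, every $i\in S_l(t_1)$ has $\cN_i^k\subset S_l(t_1)$ and $f_{k,i}(\theta,x^*)=0$. For $t\le t_1$ let
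\[
\rho(t)=\max_l\max_{i\in S_l(t_1)}|x_i(t)-p_l|,\qquad\alpha(t)=\int_t^{t_1}\sum_{k\text{ active}}u_k.
\]
Boundedness of the modes and \eqref{eq:lip} give $\rho(t)\le c_1\alpha(t)+NL\int_t^{t_1}\rho$. Since $\alpha$ is nonincreasing, Gronwall's inequality gives $\rho(t)\le c_2\alpha(t)$.

Because $F_U(x(t))$ is constant, $\Sigma(x(t))\le\Sigma(x^*)$. The function $\Sigma$ depends only on the agents in the sets $S_l(t_1)$. So for $t$ near $t_1$,
\[
0\le\Sigma(x^*)-\Sigma(x(t))\le-c\alpha(t)+c_3\int_t^{t_1}\rho\le\big(-c+c_2c_3(t_1-t)\big)\alpha(t).
\]
Hence $\alpha(t)=\rho(t)=0$ near $t_1$. Only active modes have edges entering $S_l(t_1)$, and the claim follows.

\textbf{Part 3: connectivity.} For $t_1$ as above, let $[t_2,t_1]$ be the largest interval ending at $t_1$ on which the agents of each $S_l(t_1)$ stay at $p_l$. Then $t_2=0$, since otherwise Part 2 applies at $t_2$. Taking $t_1=nT$ shows that the sets $S_l(t)$ are never empty. Taking arbitrary $t_1$ then shows that they are nonincreasing in $t$.

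Their total size lies in $\{1,\dots,n\}$, so they are constant on one of the $n$ windows $[jT,(j+1)T]$. On this window a primitive of the entering weight is continuous and, by Part 2, constant on a left neighborhood of each point. It is therefore constant. If $U=W$, this contradicts integral quasi-strong connectivity. If $U=V$, it forces $S_1=\cV$ on the window, and hence at time $0$. This contradicts $d(0)\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
The function $\Delta(t)=F_V(x(t))-F_V(x(t+nT))$ is nonnegative and tends to zero. Its integral over $[t_0,\infty)$ is at most $nT(\max_\cD F_V-\min_\cD F_V)$. By Lemma~\ref{lem:drop}, $\Delta(t)\ge\delta$ whenever $d(t)\ge\eta$. Both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
On the compact set $\cD$, the function $F_W$ is continuous, nonnegative and zero exactly on $\cA$. So for each $\eta$ there is $\delta$ such that every value of $F_W$ on $\{d\le\delta\}$ is smaller than every value on $\{d\ge\eta\}$. Since $F_W$ is nonincreasing, $d(s)\le\delta$ implies $d(t)<\eta$ for $t\ge s$. The preceding proof, applied to $F_W$, gives a uniform bound on the time needed to reach $\{d\le\delta\}$.

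Conversely, suppose that the weights are not integrally quasi-strongly connected. For any $T,\mu>0$ there are $t_0$ and disjoint nonempty $S,S'$ with $\int_{t_0}^{t_0+T}(a_S+a_{S'})<\mu$. Start the agents of $S$ at $p$ and all others at $q$. On this window, the signals of the modes with an edge entering $S$ or $S'$ have total integral less than $\mu$. In every other mode, the components indexed by $S\cup S'$ depend only on these agents and vanish at the initial state. By Gronwall's inequality, these agents move at most $c_1\mu e^{NLT}$, where $c_1$ bounds the modes. For small $\mu$ we get $d(t_0+T)>|p-q|/2$. As $T$ was arbitrary, the convergence is not uniform.
\end{proof}

Apply Theorem~\ref{thm:W} to the linear protocol on $[0,1]^n$ with $W(p,q)=(p-q)^2$. For bounded, integrally quasi-strongly connected weights it gives $H>0$ with $\tau(t+H,t)\le1/2$ for all $t$. We thus recover the known fact that
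\begin{equation}\label{eq:fact}
\text{bounded, integrally quasi-strongly connected weights satisfy \eqref{eq:lin} for some }M,\lambda>0.
\end{equation}

\subsection{Comparison with the linear protocol}

From now on $g$ is diffusive. Fix a closed ball $\cB$ containing all points within distance $1$ of $X$. By Taylor's formula there is $C\ge1$ such that, for $y,z\in\cB$ and $\varphi\in C^2$,
\begin{align}
|g(y,z)-(z-y)|&\le(C-1)|z-y|^2,\label{eq:C}\\
|\cL\varphi(y,z)|&\le\Big(\tfrac12\max_\cB\|\nabla^2\varphi\|+C\max_\cB|\nabla\varphi|\Big)|z-y|^2.\label{eq:Lb}
\end{align}
Put $\eta_0=1/(16C)$.

Suppose that an $\eps$-solution stays, during $[s,t]$, in a set on which
\begin{equation}\label{eq:sub}
\cL\varphi(y,z)\ge\eps|\nabla\varphi(y)||z-y|^2.
\end{equation}
Then $v_i=\varphi(x_i)$ satisfies $\dot v_i\le\sum_ja_{ij}(v_j-v_i)$. Since $\Phi$ is nonnegative, variation of constants gives
\begin{equation}\label{eq:comp}
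\varphi(x_i(t))\le\sum_j\Phi_{ij}(t,s)\varphi(x_j(s)).
\end{equation}

\begin{lemma}\label{lem:loc}
Let $0\le\eps\le1$ and let $x$ be an $\eps$-solution in $\cB$ on $[s,t]$ with $d(s)\le\eta_0$. Then, for all $i$,
\[
|x_i(t)-x_1(s)|\le d(s),\qquad|x_i(t)-(\Phi(t,s)x(s))_i|\le2Cd(s)^2.
\]
\end{lemma}

\begin{proof}
Let $p=x_1(s)$ and $h(y)=|y-p|^2$. By \eqref{eq:C},
\[
\cL h(y,z)-\eps|\nabla h(y)||z-y|^2\ge(1-2C|y-p|)|z-y|^2\ge\tfrac12|z-y|^2
\]
when $|y-p|\le1/(4C)$. As long as all agents are in this ball, \eqref{eq:comp} keeps them within $d(s)<1/(4C)$ of $p$. By continuity they never leave it, which proves the first bound.

For a unit vector $e$, the function $\varphi(y)=e^Ty+2Ch(y)$ satisfies \eqref{eq:sub} on the same ball, again by \eqref{eq:C}. Hence $e^Tx_i(t)\le e^T(\Phi(t,s)x(s))_i+2Cd(s)^2$. Since $e$ is arbitrary, the second bound follows.
\end{proof}

\begin{lemma}\label{lem:rate}
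Let $0\le\eps\le1$ and let $x$ be an $\eps$-solution in $X$ with $d(t_1)\le\eta_0$ for some $t_1\ge t_0$. If the weights are ergodic, then $x$ converges to a point of $\cA$. If \eqref{eq:lin} holds and $\lambda(t_1-t_0)\le\ell$, then \eqref{eq:exp} holds with $\Gamma$ depending only on $C$, $\diam X$, $M$ and $\ell$.
\end{lemma}

\begin{proof}
If $d(s)\le\eta_0$ and $\tau(t,s)\le1/4$, Lemma~\ref{lem:loc} gives
\[
d(t)\le\tau(t,s)d(s)+4Cd(s)^2\le d(s)/2.
\]
For ergodic weights we can repeat this step indefinitely. The first bound of Lemma~\ref{lem:loc} then shows that all agents converge to one point $x_\infty$. With $\Gamma_0=\max\{2,\diam X/\eta_0\}$, it also gives
\begin{equation}\label{eq:G0}
d(t)\le\Gamma_0d(s),\qquad|x_i(s)-x_\infty|\le\Gamma_0d(s)\qquad\text{for all }t\ge s\ge t_0,
\end{equation}
these inequalities being trivial when $d(s)>\eta_0$.

Now assume \eqref{eq:lin}. Note that $M\ge\tau(s,s)=1$, and put $\eta_1=1/(32eCM^2)\le\eta_0/2$. Each halving step takes time $\lambda^{-1}\log(4M)$. So there is $s_0$ with $d(s_0)\le\eta_1$ and with $\lambda(s_0-t_0)$ bounded in terms of $M$ and $\ell$. After $s_0$ we have $d\le\eta_0$.

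Let $s_k=s_0+k/\lambda$ and $\zeta_k=e^kd(s_k)$. By Lemma~\ref{lem:loc}, $x(s_{j+1})=\Phi(s_{j+1},s_j)x(s_j)+r_j$ with $d(r_j)\le4Cd(s_j)^2$. Iterating and using \eqref{eq:lin}, we get
\[
\zeta_k\le M\zeta_0+4eCM\sum_{j<k}e^{-j}\zeta_j^2.
\]
If $\zeta_j\le2M\zeta_0$ for $j<k$, the right-hand side is at most $M\zeta_0(1+32eCM^2\zeta_0)\le2M\zeta_0$. Hence $d(s_k)\le2Me^{-k}d(s_0)$ for all $k$. Together with \eqref{eq:G0} and the bound on $\lambda(s_0-t_0)$, this proves \eqref{eq:exp}.
\end{proof}

\subsection{From equilibria to Lyapunov functions}

Call $w$ a \emph{peak} of a compact set $K\subset X$ if $w\in K$ and there is a vector $\nu$ with
\begin{equation}\label{eq:peak}
\nu^Tg(w,z)\le-|z-w|^2\qquad\text{for all }z\in K.
\end{equation}
We will use the functions
\[
\psi_{w,\nu}(z)=\nu^Tg(w,z)+\tfrac12|z-w|^2.
\]
They vanish at $w$, and \eqref{eq:peak} says that $\psi_{w,\nu}(z)\le-\frac12|z-w|^2$ on $K$.

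\begin{lemma}\label{lem:psi}
For each $R>0$ there is $\rho>0$ such that $\cL\psi_{w,\nu}(y,z)\ge\frac14|z-y|^2$ whenever $w\in X$, $|\nu|\le R$, $|y-w|\le\rho$ and $z\in\cB$.
\end{lemma}

\begin{proof}
Since $g$ is diffusive, the $C^2$ function $z\mapsto\cL\psi_{w,\nu}(y,z)$ and its gradient vanish at $z=y$. Taylor's formula with integral remainder gives $\cL\psi_{w,\nu}(y,y+h)=h^TH(w,\nu,y,h)h$, where the matrix $H$ is continuous in all its arguments. Since $\nabla\psi_{w,\nu}(w)=\nu$, this expression equals $\frac12|h|^2$ for all $h$ when $y=w$. The lemma follows from uniform continuity of $H$ on compact sets.
\end{proof}

\begin{lemma}\label{lem:peak}
Under (a) of Theorem~\ref{thm:cV}, every nonempty compact $K\subset X$ has a peak. Under (a) of Theorem~\ref{thm:cW}, if $K\subset X$ is compact and $p\in K\ne\{p\}$, then $K$ has a peak other than $p$.
\end{lemma}

\begin{proof}
\textbf{Part 1: finite sets.} Let $Y\subset X$ be finite with at least two points, and take $\eps$ from (a). Suppose that no vector $\eps$-exposes $y\in Y$. By the separation theorem, $0$ lies in the convex hull of the closed balls with centers $g(y,z)$ and radii $\eps|z-y|^2$, for $z\in Y\setminus\{y\}$. So there are $a_{yz}\ge0$ with $\sum_{z\ne y}a_{yz}=1$ and
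\[
\Big|\sum_{z\ne y}a_{yz}g(y,z)\Big|\le\eps\sum_{z\ne y}a_{yz}|z-y|^2.
\]

Suppose that no point of $Y$ is $\eps$-exposed. Place one agent at each point and use these weights. A source component of the graph has at least two agents, since every agent has a neighbor other than itself. This component is a strongly connected $\eps$-equilibrium outside $\cA$, contrary to (a) of Theorem~\ref{thm:cV}.

Suppose next that $p\in Y$ and that no point of $Y\setminus\{p\}$ is $\eps$-exposed. Use the same weights for the agents other than $p$, and give $p$ no incoming edges. A source component other than $\{p\}$ yields an $\eps$-equilibrium as before. If there is none, the whole graph is quasi-strongly connected. Both cases contradict (a) of Theorem~\ref{thm:cW}.

An exposing vector is nonzero, and after scaling to length $1/\eps$ it satisfies \eqref{eq:peak} on $Y$. Thus both statements hold for finite sets, with $|\nu|\le1/\eps$. For a singleton we take $\nu=0$.

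\textbf{Part 2: compact sets.} Choose increasing finite sets whose union is dense in $K$. A subsequential limit of their peaks and vectors satisfies \eqref{eq:peak}. This proves the first statement.

For the second, let $r>0$ be small and put $K_r=\{p\}\cup(K\setminus B(p,r))$. The same limiting argument, with finite sets containing $p$, gives a peak $w_r\ne p$ of $K_r$ with a vector $|\nu_r|\le1/\eps$. Every subsequential limit of $w_r$ as $r\to0$ is a peak of $K$. So we may assume that $w_r\to p$.

Take $\rho$ from Lemma~\ref{lem:psi} with $R=1/\eps$, and choose $r$ with $r+|w_r-p|\le\rho$. Let $w$ maximize $\psi=\psi_{w_r,\nu_r}$ on $K$. We have $\psi(w_r)=0$ and $\psi<0$ on $K_r\setminus\{w_r\}$. Hence $w\ne p$ and $w\in B(p,r)\cup\{w_r\}$, so $|w-w_r|\le\rho$. For $z\in K$,
\[
\nabla\psi(w)^Tg(w,z)=\psi(z)-\psi(w)-\cL\psi(w,z)\le-\tfrac14|z-w|^2.
\]
Thus $w$ is a peak of $K$.
\end{proof}

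Call a $C^2$ function $\varphi$ \emph{strict near $K$} if $\cL\varphi\succeq c$ on an open set containing $K$, for some $c>0$. The next lemma extends this property across a small cap around a peak.

\begin{lemma}\label{lem:cap}
Let $w$ be a peak of a compact set $K\subset X$, and let $O$ be an open neighborhood of $w$. There are a compact set $K'$ with $K\setminus O\subset K'\subset K\setminus\{w\}$ and a $C^2$ function $Q\ge0$ vanishing near $K\setminus O$, with the following property. If $\varphi$ is strict near $K'$, then $\varphi+AQ$ is strict near $K$ for all large $A$.
\end{lemma}

\begin{proof}
Take $\nu$ from \eqref{eq:peak}, put $\psi=\psi_{w,\nu}$, and take $\rho$ from Lemma~\ref{lem:psi}. Choose $\delta>0$ so small that $K\cap\{\psi\ge-3\delta\}\subset O\cap B(w,\rho)$. Define
\[
K'=K\cap\{\psi\le-\delta\},\qquad\chi(v)=(v+3\delta)_+^3,\qquad Q=\chi\circ\psi.
\]
Suppose that $\cL\varphi\succeq c>0$ on an open set $\Omega'\supset K'$. The open set
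\[
\Omega=\big(\Omega'\cup\{\psi>-\delta\}\big)\cap\big(B(w,\rho)\cup\{\psi<-3\delta\}\big)\cap\operatorname{int}\cB
\]
contains $K$. For $y,z\in\Omega$,
\[
\cL Q(y,z)=\int_{\psi(y)}^{\psi(z)}(\psi(z)-v)\chi''(v)\,dv+\chi'(\psi(y))\,\cL\psi(y,z).
\]
The first term is nonnegative because $\chi$ is convex. The second is nonnegative because $\chi'(\psi(y))>0$ implies $y\in B(w,\rho)$. So adding $AQ$ preserves the lower bound for $\cL\varphi$ when $y,z\in\Omega'$.

Otherwise $\psi(y)>-\delta$ or $\psi(z)>-\delta$. If $\psi(y)\ge-2\delta$, the second term is at least $\frac34\delta^2|z-y|^2$. If $\psi(y)<-2\delta$, then $\psi(z)>-\delta$, and the first term is at least $\int_{-2\delta}^{-\delta}(-\delta-v)6\delta\,dv=3\delta^3$. As $\Omega$ is bounded, in both cases $\cL Q(y,z)\ge c'|z-y|^2$ for a constant $c'>0$. By \eqref{eq:Lb}, a large multiple of this bound outweighs any negative part of $\cL\varphi$.
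\end{proof}

\begin{lemma}\label{lem:exist}
Under (a) of Theorem~\ref{thm:cV}, some function is strict near $X$. Under (a) of Theorem~\ref{thm:cW}, for every $p\in X$ there is a $C^2$ function $Q_p\ge0$, vanishing near $p$, such that $|\cdot-p|^2+Q_p$ is strict near $X$.
\end{lemma}

\begin{proof}
Call a compact set $K\subset X$ bad if no function is strict near $K$. The intersection of a chain of bad sets is bad, since an open set containing the intersection contains a member of the chain. If $X$ is bad, Zorn's lemma therefore gives a minimal bad set $K$. It is nonempty, so it has a peak by Lemma~\ref{lem:peak}. The set $K'$ of Lemma~\ref{lem:cap} is smaller and hence not bad. That lemma then shows that $K$ is not bad, a contradiction.

For the second statement, consider only compact sets containing $p$ and only functions of the stated form. The set $\{p\}$ is not bad, because $|\cdot-p|^2$ is strict near $\{p\}$ by \eqref{eq:C}. So a minimal bad set has a peak other than $p$. Apply Lemma~\ref{lem:cap} with $O=\R^m\setminus\{p\}$. Then $p\in K'$, and adding $AQ$ preserves the form of the function. We reach the same contradiction.
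\end{proof}

We will repeatedly use the following observation. Suppose that $\cL\varphi\succeq c>0$ and $|\nabla\varphi|\le R$ on $X$, and that $y$ maximizes $\varphi$ on a finite set $Y\subset X$. Then $\nabla\varphi(y)^Tg(y,z)\le-c|z-y|^2$ on $Y$, so
\begin{equation}\label{eq:obs}
\text{every positive multiple of }\nabla\varphi(y)\ \ \eps\text{-exposes }y\text{, for all }\eps<c/R.
\end{equation}

\begin{lemma}\label{lem:W}
Under (a) of Theorem~\ref{thm:cW}, there is a robust $W$.
\end{lemma}

\begin{proof}
\textbf{Part 1: a function that is strict in its first argument.} Take the functions $Q_w$, $w\in X$, from Lemma~\ref{lem:exist}. The difference $|\cdot-q|^2-|\cdot-w|^2$ is affine with gradient $2(w-q)$. By \eqref{eq:Lb} there are therefore $r_w,c_w>0$ such that $\cL(|\cdot-q|^2+Q_w)\succeq c_w$ on $X$ for all $q\in B(w,r_w)$, and $Q_w=0$ on $B(w,2r_w)$. Cover $X$ by finitely many of the balls $B(w,r_w)$. Choose smooth functions $\vartheta_w\ge0$, supported in these balls, whose sum is $1$ on $X$. Put
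\[
\Psi(p,q)=|p-q|^2+\sum_w\vartheta_w(q)Q_w(p).
\]
There are $c,r>0$ such that $\Psi(p,q)\ge|p-q|^2$, with equality when $|p-q|<r$, and such that $\cL[\Psi(\cdot,q)]\succeq2c$ on $X$ for all $q\in X$.

Let $V$ be a small positive multiple of one of the functions $\Psi(\cdot,q)$, $q\in X$. By \eqref{eq:Lb} we can arrange that, for some $c_0>0$,
\[
c_0|z-y|^2\le\cL V(y,z)\le c|z-y|^2\qquad\text{for }y,z\in X.
\]
Decrease $r$ so that $4Cr\le c_0$. Again by \eqref{eq:Lb}, choose $\kappa_0\ge1$ such that
\begin{equation}\label{eq:k0}
\cL[\Psi(p,\cdot)+(1+\kappa_0)V]\succeq1\quad\text{on }X,\text{ for all }p\in X.
\end{equation}

\textbf{Part 2: definition of $W$.} Put $b=4\kappa_0^2/r^2$ and $\kappa(v)=\min\{bv,\sqrt{bv},\kappa_0\}$ for $v>0$. Let $\beta$ be the primitive of $1/\kappa$ that equals $b^{-1}\log v$ for $v\le1/b$. It is an increasing $C^1$ bijection from $(0,\infty)$ onto $\R$, with slope $1/\kappa_0$ on $[r^2/4,\infty)$. Its inverse $E$ is $C^1$, convex and piecewise $C^2$, with $E'=\kappa(E)$. On the three pieces, $2EE''$ equals $2E'^2$ (with $E'\le1$), $E'^2$ and $0$, respectively. Hence
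\begin{equation}\label{eq:E}
2EE''\le(1+E')^2.
\end{equation}
Set $\beta=-\infty$ on $(-\infty,0]$ and define
\[
Z(p,q)=V(q)-V(p)+\Psi(p,q),\qquad\omega(p,q)=V(q)+\beta(Z(p,q)),\qquad W_0=e^{2b\omega}.
\]
The function $W_0$ is $C^1$, because it equals $e^{2bV(q)}Z_+^2$ where $Z\le1/b$. It vanishes on the diagonal. For $p\ne q$ we have $Z(p,q)+Z(q,p)>0$, so at least one of $W_0(p,q)$ and $W_0(q,p)$ is positive. With $\Lambda>\max_{X\times X}W_0$, let
\[
W(p,q)=W_0(p,q)+\Lambda^{-1}\big(\tfrac12W_0(q,p)-W_0(p,q)\big)_+^2.
\]
Then $W$ is $C^1$, nonnegative and zero exactly on the diagonal.

Let $Y\subset X$ be finite with at least two points, and let $(p,q)$ maximize $W$ on $Y\times Y$. If the second term were positive at $(p,q)$, we would have $W(p,q)\le\frac34W_0(q,p)<W(q,p)$. So this term and its gradient vanish there. It follows that $(p,q)$ maximizes $\omega$ on $Y\times Y$, that $p\ne q$ and that $Z(p,q)>0$. Write $\omega^*=\omega(p,q)$ and $\kappa^*=\kappa(Z(p,q))$. The vectors $\nabla_1W(p,q)$ and $\nabla_2W(p,q)$ are positive multiples of
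\[
\nabla_1Z(p,q)\qquad\text{and}\qquad\nu=\nabla_2\Psi(p,q)+(1+\kappa^*)\nabla V(q).
\]
The point $p$ maximizes $Z(\cdot,q)$ on $Y$, and $\cL[Z(\cdot,q)]\succeq c$ on $X$. By \eqref{eq:obs}, the first vector $\eps$-exposes $p$ for an $\eps$ that is independent of $Y$. It remains to prove the same for $\nu$ and $q$.

\textbf{Part 3: the case $\diam Y\ge r$.} Let $z^*$ maximize $V$ on $Y$. Some $z\in Y$ has $|z-z^*|\ge r/2$, and then $Z(z,z^*)\ge r^2/4$. Hence $\omega^*\ge V(z^*)+\beta(r^2/4)$. This implies $Z(p,q)\ge r^2/4$, so $\kappa^*=\kappa_0$. It also implies
\[
V(z)+\beta\big(\max\{Z(p,z),r^2/4\}\big)\le\omega^*\qquad\text{for all }z\in Y.
\]
Since $\beta$ is affine on $[r^2/4,\infty)$, we get $\kappa_0V(z)+Z(p,z)\le\kappa_0V(q)+Z(p,q)$. Thus $q$ maximizes the function in \eqref{eq:k0} on $Y$. The gradient of that function at $q$ is $\nu$, and \eqref{eq:obs} applies with constants independent of $Y$.

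\textbf{Part 4: the case $\diam Y<r$.} Near $Y\times Y$, the function $\Psi$ is the squared distance. We have $V(q)\ge V(p)$, since otherwise $\omega(q,p)>\omega(p,q)$. Define
\[
G(v)=E(\omega^*-v)-(v-V(p))\quad\text{for }v\ge V(p),\qquad G(v)=G(V(p))\quad\text{for }v<V(p).
\]
For $z\in Y$ we have $|z-p|^2\le G(V(z))$, with equality at $z=q$. This follows from $\omega(p,z)\le\omega^*$ when $V(z)\ge V(p)$, and from $\omega(z,p)\le\omega^*$ when $V(z)<V(p)$.

For $v>V(p)$ we have $G\le E$, $G'=-(1+E')$ and $G''=E''\ge0$, where $E$ and its derivatives are evaluated at $\omega^*-v$. So \eqref{eq:E} gives $2GG''\le G'^2$ on each piece. Thus $\sqrt G$ is concave and decreasing to the right of $V(p)$, up to its zero. Being constant to the left, it is concave on the whole interval $\{G\ge0\}$. Its right derivative at $V(q)$ is $-(1+\kappa^*)/(2|q-p|)$. Therefore, for $z\in Y$,
\[
(q-p)^T(z-p)\le|q-p|\sqrt{G(V(z))}\le|q-p|^2-\frac{1+\kappa^*}{2}\big(V(z)-V(q)\big).
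\]
This says that $q$ maximizes $\varphi(z)=V(z)+2(q-p)^Tz/(1+\kappa^*)$ on $Y$. By \eqref{eq:C}, $\cL\varphi\succeq c_0-2Cr\ge c_0/2$ on $X$. Also $|\nabla\varphi|\le\max_X|\nabla V|+2r$ on $X$, and $\nu=(1+\kappa^*)\nabla\varphi(q)$. So \eqref{eq:obs} applies once more with constants independent of $Y$.
\end{proof}

\subsection{The theorems for diffusive couplings}

\begin{proof}[Proof of Theorem~\ref{thm:cV}]
(a)$\Rightarrow$(c). Take a function that is strict near $X$ from Lemma~\ref{lem:exist}. Polynomials are dense in $C^2(\cB)$, so by \eqref{eq:Lb} some polynomial $V$ has $\cL V\succeq c>0$ on $X$. Divide it by $c$.

(c)$\Rightarrow$(b). The same function is robust by \eqref{eq:obs}.

(b)$\Rightarrow$(d). Take $\eps\le1$ as in Definition~\ref{def:rob}, and fix the weights. By Remark~\ref{rem:embed} and Theorem~\ref{thm:V}, every $\eps$-solution in $X$ reaches $\{d\le\eta_0\}$ within a time that does not depend on the solution or on $t_0$. Now use \eqref{eq:fact} and Lemma~\ref{lem:rate}.

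(d)$\Rightarrow$(a). Apply (d) to constant weights and constant $\eps$-solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cW}]
The implications (a)$\Rightarrow$(b) and (a)$\Rightarrow$(c) follow from Lemmas~\ref{lem:W} and~\ref{lem:exist}. The implication (b)$\Rightarrow$(a) follows from Remark~\ref{rem:embed} and Theorem~\ref{thm:W}, and (d)$\Rightarrow$(a) follows from \eqref{eq:fact}. It remains to prove (c)$\Rightarrow$(d).

Normalize $V_p(p)=0$. Then $V_p(z)=\cL V_p(p,z)\ge|z-p|^2$ on $X$. Choose a finite set $P\subset X$ such that the open sets $O_p=\{V_p<\eta_0^2/8\}$, $p\in P$, cover $X$. Choose $\eps\in(0,1]$ with $\eps|\nabla V_p|\le1$ on $X$ for all $p\in P$. Then \eqref{eq:comp} holds for each of these functions along every $\eps$-solution in $X$. In particular, the nonnegative functions $F_p(t)=\max_iV_p(x_i(t))$ are nonincreasing.

Suppose that $d(s)>\eta_0$ and $\tau(t,s)\le1/(2|P|)$. The first inequality gives $F_p(s)\ge\eta_0^2/4$ for every $p$. For some $p\in P$, the first row of $\Phi(t,s)$ gives mass at least $1/|P|$ to the set $\{j:x_j(s)\in O_p\}$. By the definition of $\tau$, every row gives this set mass at least $1/(2|P|)$. Hence \eqref{eq:comp} yields
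\[
F_p(t)\le F_p(s)-\frac{\eta_0^2}{16|P|}.
\]
The sum $\sum_{p\in P}F_p$ is bounded by $\sum_{p\in P}\max_XV_p$. So there is an integer $J$, depending only on $g$ and $X$, with the following property. Given $J$ consecutive intervals, each with $\tau\le1/(2|P|)$, we have $d\le\eta_0$ at one of their endpoints. For ergodic weights such intervals exist, and Lemma~\ref{lem:rate} gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(1) Under \eqref{eq:lin}, the intervals in the preceding proof can be taken of length $\lambda^{-1}\log(2M|P|)$. Apply Lemma~\ref{lem:rate} with $\ell=J\log(2M|P|)$.

(2) Sufficiency is (d) of Theorem~\ref{thm:cW}. Suppose that the weights are not ergodic. Then there are $s$, $\tau_0>0$ and a set $S\subset\cV$ such that, for arbitrarily large $t$, two rows of $\Phi(t,s)$ give $S$ masses that differ by at least $\tau_0$. Choose $p,q\in X$ with
\[
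0<|p-q|\le\min\{\eta_0,\tau_0/(8C)\}.
\]
At time $s$, start the agents of $S$ at $p$ and the others at $q$. By Lemma~\ref{lem:loc} with $\eps=0$, all agents stay within $|p-q|$ of $x_1(s)$, so the solution of \eqref{eq:dif} exists for all $t\ge s$. It stays in $X$, either by invariance or by choosing $p$ and $q$ close enough to an interior point. At the times $t$ above, the same lemma gives
\[
d(t)\ge\tau_0|p-q|-4C|p-q|^2\ge\tfrac12\tau_0|p-q|.
\]
This solution does not reach consensus.
\end{proof}

\end{document}
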